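# Replaying the Values: A Short Proof of the No Free Lunch Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NFL Identification Theorem of Lockett and Miikkulainen says that a random fitness function has the No Free Lunch (NFL) property exactly when all fixed non-repeating search paths see the same distribution of values. This article derives the theorem from one inequality and one change of variables. The argument allows arbitrary Hausdorff search and fitness spaces, randomized optimizers that revisit points, and uncountable index sets. The printed theorem needs two qualifications, a black-box condition and a measurability condition, and counterexamples show that it fails without them. Black-box optimizers in Baire settings whose fitness values are not measurable, such as uniform random search on an interval, are treated as well.

## 1 Introduction

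Lockett and Miikkulainen (2017), cited below as LM, argued against Auger and Teytaud (2010) that probabilistic NFL survives in continuous domains. Their central result, Theorem 4.5, equates NFL with *path independence*. One direction is immediate, because a fixed path is an optimizer. The substance lies in the other direction: if fixed paths cannot be told apart, then adaptive search gains nothing either.

The original argument rests on filtrations, stopped σ-algebras and a transfinite induction. It also has a gap, since its Equation 19 treats an equality of distributions as an almost sure equality of events. This article gives a complete proof that uses none of that machinery and none of the lemmas of LM. The proof occupies Section 4.2. The later sections give consequences and limits, and the proof does not depend on them.

## 2 Overview of Results

### 2.1 Replaying the Values

Imagine that a list of values $y_1,\dots,y_n$ is written down in advance. The optimizer receives $y_k$ in answer to its $k$-th new query, wherever that query falls. For a fixed list, the probabilities of the paths it might take add up to at most one.

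Path independence says that the list seen along a path has the same law for every path. The sum over paths can therefore be moved inside a single integral over lists, where it is bounded by one. Thus no event is more likely under the optimizer than under a fixed path, and taking complements gives equality. A countable sum suffices even in a continuous domain, because a query whose value is measurable must lie almost surely in a countable set.

### 2.2 Scope of the Theorem

Read literally, the theorem of LM is false. The statement proved here differs from the printed one as follows.

1. **Optimizers are black-box.** LM intend this, but their formal definition lets an optimizer inspect the entire fitness function. Example 4.8 shows that the restriction is needed.

2. **The laws being compared must exist.** LM assert that the fitness values of a search are always measurable, which fails in uncountable domains. In the Baire setting, Theorem 4.5 covers every black-box optimizer whose fitness law exists, and Theorem 4.6 covers the rest.

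3. **Borel settings are observed through Baire events.** LM assert that Borel optimizers and their fitness values are also Baire measurable. These properties are hypotheses here, and Example 4.9 shows that the Borel theorem is false if they are simply dropped. When there are uncountably many fitness values, their laws are compared on Baire events. Equality on the other Borel events is claimed only for tight laws.

## 3 Formal Grounding

### 3.1 Basic Setting

The search domain $X$ and the fitness space $Y$ are nonempty Hausdorff spaces. Assume $|Y|\ge2$, since otherwise there is nothing to prove. For $u\in Y^X$ and a tuple or sequence $x$ of points, $u\circ x$ lists the values of $u$ along $x$. The indicator of a set $E$ is $\chi_E$.

As in LM, the *Baire σ-algebra* $\mathcal{B}a$ of a power of $Y$ is the smallest that makes all countable projections Borel measurable. A *cylinder* is the preimage of a Borel set under a finite projection. Every open subset of a countable product is a countable union of cylinders, so the cylinders form an algebra generating $\mathcal{B}a$. Two standard facts follow.

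- Baire probability measures that agree on cylinders are equal.
- A real Baire function of $u$ depends on only countably many coordinates of $u$. So does membership of $(z,u)$ in a given set of $\Sigma\otimes\mathcal{B}a$, for any σ-algebra $\Sigma$. Indeed, the sets with this property form a σ-algebra containing the generators.

### 3.2 Optimization Methods and Problems

Time is a totally ordered set $\mathcal I$. Trajectories form a set $Z\subseteq X^{\mathcal I}$, ordinarily all of $X^{\mathcal I}$, with its Baire or Borel σ-algebra $\Sigma$.

A *fitness measure* $\mathbb F$ is a Baire or Borel probability measure on $Y^X$. An *optimizer* $\mathcal A$ assigns to each $u\in Y^X$ a probability measure $\mathcal A(u)$ on $\Sigma$, so that each map $u\mapsto\mathcal A(u)(G)$ is measurable in the same sense. The triple $(\mathcal A,\mathbb F,\mathcal I)$ is accordingly a *Baire setting* or a *Borel setting*. In a Baire setting $\mathcal I$ is countable. The joint law of trajectory and fitness function is the measure on the product σ-algebra determined by

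$$\mathbb P(G\times B)=\int_B\mathcal A(u)(G)\,d\mathbb F(u). \tag{1}$$

### 3.3 The Fitness Process

Distinct search points are indexed by an initial segment $J$ of $\mathcal I$ with $|J|\le|X|$, written $\mathcal I_X$ in LM. A *non-repeating sequence* is an injection $J\to X$. For $i\in J$, let $\xi_i(z)$ be the $i$-th distinct point of the trajectory $z$, or $\bot$ if there is none.

For $\mathcal I\subseteq\mathbb N$ this is unambiguous. Other orders need a convention, such as counting by order type, or admitting only trajectories that do not repeat on $J$ and setting $\xi_i(z)=z_i$. Any convention with the following properties will do.

- **(F1)** The sets $\{\xi_i=a\}$, for $a\in X\cup\{\bot\}$, belong to $\Sigma$. On any trajectory, no two of the $\xi_i$ equal the same point of $X$.
- **(F2)** Every non-repeating sequence equals $(\xi_i(z))_{i\in J}$ for some trajectory $z$.

The optimizer is *eventually non-repeating* if $\mathbb P(\xi_i=\bot)=0$ for each $i\in J$. Its *fitness process* is $U_i(z,u)=u(\xi_i(z))$.

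**Definition 1 (Black-Box Optimizer).** Let $\Sigma_i$ be generated by the events $\{\xi_j=a\}$ with $j\le i$ and $a\in X$. An optimizer is *black-box* if $\mathcal A(u)(G)=\mathcal A(v)(G)$ whenever $G\in\Sigma_i$ and $u,v$ agree at all points $\xi_j(z)\in X$ with $z\in G$ and $j<i$.

In words, values that have not yet been seen cannot affect the choices made so far. A method that computes each query from a random seed and the earlier answers has this property, because the same seeds lead into $G$ under $u$ and under $v$.

**Definition 2 (Observable Optimizer).** An eventually non-repeating optimizer is *observable* under $\mathbb F$ if

- **(a)** each $U_i$ is measurable for the completion of $\Sigma\otimes\mathcal{B}a$ under $\mathbb P$, and
- **(b)** the map $u\mapsto\mathcal A(u)(G)$ is Baire measurable for all $i\in J$ and $G\in\Sigma_i$.

In a Baire setting, (b) is automatic, and (a) says only that each fitness value has a distribution. If $X$ is countable, both conditions hold in either setting. Lemma 4.4 will show that the whole process $U$ of an observable black-box optimizer has a law on the Baire events of $Y^J$, called its *fitness law*. For countable $J$, the Baire events are all the Borel events.

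## 4 No Free Lunch Theorems

### 4.1 NFL Basics

Wolpert and Macready (1997) proved NFL for the uniform measure on a finite function space. Igel and Toussaint (2004) characterized the NFL measures on such spaces; see also Streeter (2003) and English (2004). From that characterization, Everitt et al. (2014, Proposition 14) deduced that any free lunch is already available to a non-adaptive optimizer, which is the identification theorem for exhaustive search in finite spaces. Häggström (2007) related NFL to exchangeability, and Rowe et al. (2009) treated arbitrary domains set-theoretically. The general probabilistic notions below are those of LM, qualified as in Section 2.2.

**Definition 3 (Probabilistic NFL).** A fitness measure is *of class P-NFL* on $\mathcal I$ if all observable black-box optimizers have the same fitness law.

### 4.2 Path Independence

**Definition 4 (Path Independence).** A fitness measure is *path independent* over $\mathcal I$ if $u\circ s$ has the same law $\mu$ for every non-repeating sequence $s$.

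Any $n$ distinct points can be placed at any $n$ indices of a non-repeating sequence, by composing one such sequence with a permutation of $X$. Path independence therefore gives, for each finite $n\le|J|$, a Borel law $\mu_n$ on $Y^n$ such that

$$u\circ x\text{ has law }\mu_n\text{ for every tuple }x\text{ of }n\text{ distinct points.} \tag{2}$$

Every $n$-dimensional marginal of $\mu$ equals $\mu_n$.

**Lemma 4.1.** *A fitness measure of class P-NFL is path independent.*

*Proof.* Given a non-repeating sequence $s$, take a trajectory as in (F2). The optimizer that always follows it is observable and black-box, and its fitness law is the law of $u\circ s$. □

The converse takes three steps.

**Lemma 4.2.** *For an observable optimizer, each $\xi_i$ lies almost surely in some countable set.*

*Proof.* Fix $b\in Y$. By (a), there are sets $H\subseteq\{U_i=b\}$ and $H'\subseteq\{U_i\in Y\setminus\{b\}\}$ in $\Sigma\otimes\mathcal{B}a$ with $\mathbb P(H\cup H')=1$. Both depend on $u$ only through a countable set $C$ of coordinates. Suppose $(z,u)\in H\cup H'$ and $\xi_i(z)\notin C$. By changing $u$ at $\xi_i(z)$ we can reverse the truth of $U_i=b$ without affecting membership in $H$ or $H'$. This is a contradiction. □

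Now fix an observable black-box optimizer and indices $i_1<\dots<i_n$. Let $C$ be a countable set that almost surely contains $\xi_{i_1},\dots,\xi_{i_n}$. A *word* is a tuple $x=(x_1,\dots,x_k)$ of distinct points of $C$, of length $|x|=k\le n$. Put

$$G_x=\{\xi_{i_1}=x_1,\dots,\xi_{i_k}=x_k\},\qquad p_x(u)=\mathcal A(u)(G_x).$$

For a function $w$ on $X$ and an $n$-tuple $y$, let $w[x\leftarrow y]$ take the value $y_l$ at $x_l$ for $l\le k$ and agree with $w$ elsewhere.

**Lemma 4.3 (Replay Inequality).** *For all $w\in Y^X$ and $y\in Y^n$,*

$$\sum_{|x|=n}p_x\big(w[x\leftarrow y]\big)\le1. \tag{3}$$

*Proof.* Let $xa$ be the word $x$ followed by one more point $a$. The functions $w[xa\leftarrow y]$ and $w[x\leftarrow y]$ differ only at $a$. On $G_{xa}$, the point $a$ is not visited before index $i_{|x|+1}$, so Definition 1 gives $p_{xa}$ the same value at both functions. The events $G_{xa}$ are disjoint subsets of $G_x$, and hence

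$$\sum_a p_{xa}\big(w[xa\leftarrow y]\big)=\sum_a p_{xa}\big(w[x\leftarrow y]\big)\le p_x\big(w[x\leftarrow y]\big).$$

The sum over words of length $k$ therefore does not increase with $k$. For $k=0$ it is one. □

**Lemma 4.4.** *Every observable black-box optimizer has a fitness law. If $\mathbb F$ is path independent, that law is $\mu$.*

*Proof.* Keep the notation above, taking $i_1,\dots,i_n$ to be all of $J$ if $J$ is finite. Let $E\subseteq Y^n$ be Borel. Up to a null set, the event $(U_{i_1},\dots,U_{i_n})\in E$ is the countable disjoint union of the rectangles $G_x\times\{u\mid u\circ x\in E\}$ with $|x|=n$. So the fitness law exists, and by (1),

$$\mathbb P\big((U_{i_1},\dots,U_{i_n})\in E\big)=\sum_{|x|=n}\int f_x\,d\mathbb F,\qquad f_x(u)=p_x(u)\,\chi_E(u\circ x). \tag{4}$$

Assume path independence, and fix a tuple $d$ of $n$ distinct points of $X$. If $J$ is infinite, then so is $X$, and we let $\sigma:X\to X$ be an injection whose range avoids $d$. If $J$ is finite, let $\sigma$ be the identity. Put $\sigma_x=\sigma[x\leftarrow d]$, so that $\sigma_x\circ x=d$. We claim that

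$$\int f_x(u)\,d\mathbb F(u)=\int f_x(u\circ\sigma_x)\,d\mathbb F(u). \tag{5}$$

If $J$ is infinite, $\sigma_x$ is injective. By (2), $u\circ\sigma_x$ and $u$ then have the same law on cylinders, hence on $\mathcal{B}a$, and $f_x$ is Baire by (b). If $J$ is finite, the only points visited on $G_x$ are those of $x$, so Definition 1 makes $f_x(u)$ a Borel function of $u\circ x$. The substitution replaces $u\circ x$ by $u\circ d$, which has the same law. This proves (5).

Since $u\circ\sigma_x=(u\circ\sigma)[x\leftarrow u\circ d]$, equations (4) and (5) and the replay inequality give

$$
\begin{aligned}
\mathbb P\big((U_{i_1},\dots,U_{i_n})\in E\big)
&=\int\chi_E(u\circ d)\sum_{|x|=n}p_x\big((u\circ\sigma)[x\leftarrow u\circ d]\big)\,d\mathbb F(u)\\
&\le\int\chi_E(u\circ d)\,d\mathbb F(u)=\mu_n(E).
\end{aligned}
$$

The same bound for the complement of $E$ forces equality. The fitness law thus agrees with $\mu$ on all cylinders, and so equals $\mu$. □

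**Theorem 4.5 (NFL Identification Theorem).** *For any Hausdorff spaces $X$ and $Y$ and any index set $\mathcal I$, the Baire or Borel fitness measures of class P-NFL are exactly the path independent ones.*

*Proof.* Lemma 4.1 gives one inclusion and Lemma 4.4 the other. □

**Remark 1.** Condition (b) can be omitted if each index in $J$ has countably many predecessors. Enlarge $C$ so that it almost surely contains every $\xi_j$ with $j\le i_n$. For $|x|=k\ge1$, add to $G_x$ the requirement that $\xi_j\in C$ for all $j<i_k$. By Definition 1, the Borel function $p_x$ now depends only on $u|_C$, so it is Baire. The proofs are otherwise unchanged.

**Remark 2.** A Borel measure is *tight* if it is inner regular with respect to compact sets. Two tight probability measures on a product that agree on basic open boxes are equal. Indeed, they agree on finite unions of boxes, and every compact subset of an open set $V$ lies in such a union inside $V$, so they agree on open sets. Hence for uncountable $J$, the equalities of laws above extend to all Borel events whenever the laws are defined there and tight.

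### 4.3 Optimizers Without a Fitness Law

By Lemma 4.2, uniform random search on $[0,1]$ is not observable, so (1) gives it no fitness law. Such failures of measurability are well known (Dudley, 1972). For independent coordinates, Hammond and Sun (2006) address them by extending the product measure. An extension is also available here.

**Theorem 4.6.** *In a Baire setting, let $\mathbb F$ be path independent and let $\mathcal A$ be any eventually non-repeating black-box optimizer. Then $\mathbb P$ extends to a probability measure under which $U$ is measurable and has law $\mu$.*

*Proof.* If $X$ is countable, Lemma 4.4 applies, so assume it is not. Let $C_0$ be the countable set of points $a$ with $\mathbb P(\xi_i=a)>0$ for some $i$. Given a countable $C_m$, consider the finite intersections $G$ of events $\{\xi_i=c\}$ with $c\in C_m$. Form $C_{m+1}$ by adding countably many coordinates that determine all the functions $\mathcal A(\cdot)(G)$. Let $C=\bigcup_mC_m$. By the π–λ theorem, $\mathcal A(u)(G)$ depends only on $u|_C$ for every $G$ in the σ-algebra $\Sigma_C$ generated by the events $\{\xi_i=c\}$ with $c\in C$.

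Choose distinct points $e_i\notin C$ for $i\in J$. Put $\hat\xi_i=\xi_i$ when $\xi_i\in C$, and $\hat\xi_i=e_i$ otherwise. These maps satisfy (F1). They take countably many values, so they also satisfy Definition 2.

To check Definition 1 for $\hat\xi$, let $G,i,u,v$ be as in that definition. Then $G\in\Sigma_i\cap\Sigma_C$. Let $v'$ equal $v$ on $C$ and $u$ elsewhere. The functions $u$ and $v'$ agree at all points $\xi_j(z)$ with $z\in G$ and $j<i$, so

$$\mathcal A(u)(G)=\mathcal A(v')(G)=\mathcal A(v)(G).$$

Lemma 4.4 does not use (F2), so it shows that $(u(\hat\xi_i))_{i\in J}$ has law $\mu$.

Define $\Psi(z,u)=(z,u')$, where $u'$ agrees with $u$ except that $u'(\xi_i(z))=u(e_i)$ whenever $\xi_i(z)\in X\setminus C$. Any countable subset of $X\setminus C$ is almost surely avoided by all the $\xi_i$. Hence $\Psi^{-1}(H)$ differs from $H$ by a null set for each $H\in\Sigma\otimes\mathcal{B}a$. The measure $H\mapsto\mathbb P(\Psi^{-1}(H))$, defined whenever $\Psi^{-1}(H)$ lies in the completion, therefore extends $\mathbb P$. Under it $U$ has law $\mu$, because $U_i\circ\Psi=u(\hat\xi_i)$ for all $i$ almost surely. □

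The conclusion cannot hold for every extension. For uniform random search, replacing $u(e_i)$ by a constant in the definition of $\Psi$ yields an extension under which $U$ is constant.

### 4.4 Existence of P-NFL Fitness Measures

The existence results of LM (Theorems 4.6 and 4.8) now follow. Both kinds of example appear for real-valued functions in Alabert et al. (2015, Examples 3.4).

**Corollary 4.7.** *Baire and Borel fitness measures of class P-NFL exist for all $X$, $Y$ and $\mathcal I$. Moreover, every fitness measure with independent, identically distributed coordinates and tight finite-dimensional laws is of class P-NFL.*

*Proof.* Draw a value from any Borel probability measure on $Y$ and let $u$ be constant with that value. This defines a path independent Borel measure, and by restriction a Baire one. For the second claim, the laws of $u\circ x$ for tuples $x$ of $n$ distinct points agree on boxes, so they coincide by Remark 2. Theorem 4.5 applies in both cases. □

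In particular, the product of standard normal laws on $\mathbb R^{[0,1]}$ is of class P-NFL.

### 4.5 Limits of the Theorem

**Example 4.8 (Without the Black-Box Condition).** Let $X=Y=\{0,1\}$ and $\mathcal I=\{1,2\}$, and let $\mathbb F$ be uniform, hence path independent. Consider the optimizer that inspects $u$, visits a maximizer first, and then visits the other point. It satisfies the formal definition of LM. It has $\mathbb P(U_1=1)=3/4$, whereas every fixed path gives $1/2$.

**Example 4.9 (Without Baire Measurability).** Let $X=[0,1]$ and $\mathcal I=\{1,2\}$. We construct a path independent Borel fitness measure and a non-repeating black-box optimizer whose fitness process is measurable for the completion of $\mathbb P$ but does not have law $\mu$. The construction adapts Dieudonné's classical measure on the first uncountable ordinal $\omega_1$. A *club* is a closed unbounded subset of $\omega_1$. A countable intersection of clubs is a club.

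*A measure.* The unit interval can be partitioned into continuum many sets of outer Lebesgue measure one (Lusin and Sierpiński, 1917). Merging pieces gives a map $\alpha:[0,1]\to\omega_1$ whose fibers all have outer measure one. Let $T$ be $[0,1]$ with the topology generated by the usual open sets and the sets $\alpha^{-1}(V)$, for $V$ open in $\omega_1$.

Every Borel set $B$ of $T$ agrees on $\alpha^{-1}(D)$, for some club $D$, with an ordinary Borel set $B_0$. To see this, note that the sets with this property form a σ-algebra. It contains each $\alpha^{-1}(V)$, since the complement of $V$ is either bounded or a club. It then contains all open sets of $T$, since these are countable unions of sets $O\cap\alpha^{-1}(V)$ with $O$ a rational interval.

Let $\nu(B)$ be the Lebesgue measure of $B_0$. An ordinary Borel set that misses a fiber of $\alpha$ is null, so $\nu$ is well defined and countably additive. For each fixed $x$, we have $\alpha(t)>\alpha(x)$ for $\nu$-almost every $t$.

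*The problem.* Let $Y$ be $T$ together with an isolated point $*$. For $t\in T$, put

$$u_t(x)=\begin{cases}t&\text{if }\alpha(t)>\alpha(x),\\ *&\text{otherwise.}\end{cases}$$

The sets $\{t\mid\alpha(t)>\alpha(x)\}$ are open and closed, so $t\mapsto u_t$ is continuous. The image $\mathbb F$ of $\nu$ is thus a Borel fitness measure. Any two fixed points almost surely show the values $(t,t)$. Hence $\mathbb F$ is path independent, and a fixed path almost surely does not see $*$.

*The optimizer.* First query $0$. If the answer is a nonzero $t\in T$, query $t$, and otherwise query $1$. Consider

$$H=\{(z,u)\mid u(0)\in T,\ u=u_{u(0)},\ z=(0,u(0))\}.$$

The first two conditions define a closed subset of $Y^X$, and the third equates two measurable maps into $[0,1]^2$. So $H$ lies in the product of the Borel σ-algebras, and $\mathbb P(H)=1$. On $H$ we have $(U_1,U_2)=(u(0),*)$, because $u_t(t)=*$. The optimizer therefore sees $*$ with probability one.

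## 5 Discussion

Several ingredients have precedents. For deterministic search in a finite domain, Lemma 4.3 reduces to the observation that the sequence of values determines the path (Radcliffe and Surry, 1995; Schumacher et al., 2001). Summing out the last query is the induction step of Wolpert and Macready (1997). Trading an adaptively chosen coordinate for a fixed one is a familiar device for exchangeable variables. Its closest relative is the predictable sampling theorem of Kallenberg (1988), which is not used here. Lemma 4.2 rests on the classical fact that product-measurable sets involve only countably many coordinates.

The contribution of this article is to make one short computation suffice for the general theorem. Lemma 4.2 turns an integral over trajectories into a sum. The substitution $\sigma_x$ sends the $n$ queries of interest to fixed points, and a common background function $u\circ\sigma$ answers all other queries. The only induction is over those $n$ queries, however many steps lie between them, so the order type of $\mathcal I$ plays no role. The proof uses neither conditional distributions nor de Finetti's theorem, so it needs no regularity of $Y$ and no tightness.

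Lemma 4.2 also clarifies what continuous NFL means in this framework. An observable optimizer may use any countable part of the continuum at each step, but it cannot sample diffusely. For diffuse sampling, Theorem 4.6 shows that the common law $\mu$ is consistent with the model, although the model does not force it.

## 6 Conclusion

Once its black-box and measurability assumptions are stated, the NFL Identification Theorem follows from a simple fact: when the answers are fixed in advance, the probabilities of the possible query paths sum to at most one. Path independence allows the answers to be fixed in this way, in finite and continuous domains alike.

## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-free-lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106. arXiv:1409.2175.

Auger, A. and Teytaud, O. (2010). Continuous lunches are free plus the design of optimal optimization algorithms. *Algorithmica*, 57(1):121–146.

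Dudley, R. M. (1972). A counterexample on measurable processes. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2.

English, T. (2004). No more lunch: Analysis of sequential search. In *Proceedings of the IEEE Congress on Evolutionary Computation*.

Everitt, T., Lattimore, T., and Hutter, M. (2014). Free lunch for optimisation under the universal distribution. In *Proceedings of the IEEE Congress on Evolutionary Computation*. arXiv:1608.04544.

Häggström, O. (2007). Intelligent design and the NFL theorems. *Biology and Philosophy*, 22:217–230.

Hammond, P. J. and Sun, Y. (2006). Joint measurability and the one-way Fubini property for a continuum of independent random variables. *Proceedings of the American Mathematical Society*, 134:737–747.

Igel, C. and Toussaint, M. (2004). A no-free-lunch theorem for non-uniform distributions of target functions. *Journal of Mathematical Modelling and Algorithms*, 3(4):313–322.

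Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16(2):508–534.

Lockett, A. J. and Miikkulainen, R. (2017). A probabilistic reformulation of no free lunch: Continuous lunches are not free. *Evolutionary Computation*, 25(3):503–528.

Lusin, N. and Sierpiński, W. (1917). Sur une décomposition d'un intervalle en une infinité non dénombrable d'ensembles non mesurables. *Comptes Rendus de l'Académie des Sciences*, 165:422–424.

Radcliffe, N. and Surry, P. D. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In *LNCS 1000*, pages 275–291.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation*, 17(1):117–129.

Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The no free lunch and problem description length. In *Proceedings of GECCO-2001*, pages 565–570.

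Streeter, M. J. (2003). Two broad classes of functions for which a no free lunch result does not hold. In *Proceedings of GECCO-2003*, LNCS 2724, pages 1418–1430.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
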